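\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathbf{d}_{\mathrm{KL}}}
\newcommand{\TV}{\mathbf{d}_{\mathrm{TV}}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tA}{\tilde{A}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{From Joint Predictions to Regret:\\ A Short Proof via One Maximal Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why do good joint predictions lead to good exploration? \citet{wen2021} answered with a regret bound for approximate Thompson sampling, proved by information-ratio analysis. We give a simpler proof. Up to a total variation error, the regret against a learning target is at most the expected value of one of $K$ importance-weighted martingales, namely the one indexed by the target. Hoeffding's lemma and a sum over the $K$ indices bound this value, and the same inequality bounds the loss of the target itself. The argument recovers the leading constant exactly and sharpens the other two terms.
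\end{abstract}

\section{Introduction}

An agent facing an unknown environment can rarely compute its posterior distribution, but it may be able to imagine plausible sequences of outcomes. One would like to know that an agent that does this accurately can also explore efficiently.

The main theorem of \citet[Theorem 5.1]{wen2021} provides such a guarantee for a $K$-armed Bernoulli bandit with an arbitrary prior. If the agent predicts $\tau$ outcomes of every action jointly, with expected KL-divergence at most $\epsilon$, then an approximate Thompson sampling algorithm satisfies
\begin{equation}
\label{eq:original}
\Regret(T)\le \sqrt{\tfrac12 KT\log K}+\Big(\frac{K}{\sqrt{2\tau}}+\sqrt{2\epsilon}\Big)T .
\end{equation}
Their proof adapts the information-ratio method of \citet{russo2016}. It expands the mutual information gained in each step, splits the regret of that step by an identity in square roots of probabilities, and compares the two by the Cauchy--Schwarz and Pinsker inequalities. It then sums over time using Cauchy--Schwarz again and the chain rule. A separate, cited estimate on mean absolute deviations gives the term in $\tau$.

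We replace all of these steps with two applications of one elementary maximal inequality. The idea is to weight each observed reward by the reciprocal of the \emph{larger} of two probabilities: that the action is played, and that it is the target. The first moment of the weighted reward then accounts for the regret, and the second moment of the weight is at most $K$. No mutual information or entropy appears, and KL-divergence enters only when we invoke the hypothesis.

Section~\ref{sec:lemma} states the maximal inequality. Section~\ref{sec:mab} presents the model, the regret bound, and the outline of its proof. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The two short appendices contain the complete proofs.

\section{Evaluating martingales at a random index}
\label{sec:lemma}

Logarithms are natural, and $[K]=\{1,\dots,K\}$. For distributions on a finite set, $\TV(P,Q)=\sum_x (P(x)-Q(x))^+$. Besides Jensen's inequality, we use two textbook facts \citep{boucheron2013}.
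\begin{itemize}
\item \emph{Hoeffding's lemma:} if $X\in[0,1]$, then $\E[e^{s(X-\E[X])}]\le e^{s^2/8}$ for all real $s$.
\item \emph{Pinsker's inequality:} $\TV(P,Q)\le\sqrt{\KL(P\|Q)/2}$.
\end{itemize}
The following lemma is a form of the standard bound on the maximum of sub-Gaussian variables.

\begin{lemma}
\label{lem:max}
Let $\G_0\subseteq\dots\subseteq\G_n$ be a filtration. For $0\le i<n$ and $k\in[K]$, let $X_{i+1,k}\in[0,1]$ be $\G_{i+1}$-measurable, and let $w_{i,k}$ be bounded and $\G_i$-measurable. Define
\[
M_k=\sum_{i=0}^{n-1}w_{i,k}\big(X_{i+1,k}-\E[X_{i+1,k}\mid\G_i]\big),
\qquad
V_k=\sum_{i=0}^{n-1}w_{i,k}^2 .
\]
Then every random index $B\in[K]$ on the same probability space satisfies
\[
\big|\E[M_B]\big|\le\sqrt{\tfrac12\,\E[V_B]\log K}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. The index $B$ may depend on the martingales in any way. Only its own $V_B$ enters the bound, so the weights at other indices may be very large.

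\section{Multi-armed bandits}
\label{sec:mab}

We first recall the setting of \citet{wen2021}. We then motivate our choice of weights with a two-action example and state the regret bound.

\subsection{Problem formulation}
\label{sec:model}

The vector of mean rewards $p\in[0,1]^K$ is drawn from an arbitrary prior. At time $t$, after the history $H_t=(A_0,Y_1,\dots,A_{t-1},Y_t)$, the agent plays $A_t\in[K]$ and receives $Y_{t+1}\sim\mathrm{Ber}(p_{A_t})$. With $A^*=\min\argmax_k p_k$, the Bayesian regret is
\[
\Regret(T)=\sum_{t=0}^{T-1}\E[p_{A^*}-Y_{t+1}]=\sum_{t=0}^{T-1}\E[p_{A^*}-p_{A_t}].
\]

The object to be predicted is an unobserved array $Z\in\{0,1\}^{\tau\times K}$, whose entries $Z_{i,k}\sim\mathrm{Ber}(p_k)$ are independent given $p$. (Wen et al.\ write $\tilde{\mathbf Y}_{1:\tau}$ for $Z$.) Its posterior is $\overline P_t=\Prob(Z\in\cdot\mid H_t)$. The agent's parameters $\theta_t$ determine an approximation $\hat P_t$, which Algorithm~\ref{alg:ats} uses to select actions. Conditioning on an array of prior probability zero may be defined in any fixed way.

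\begin{algorithm}[ht]
\caption{Approximate Thompson sampling \citep{wen2021}}
\label{alg:ats}
\begin{algorithmic}
\STATE initialize $\theta_0$
\FOR{$t=0,1,2,\dots$}
\STATE draw an imagined array $\hat Z^t$ from $\hat P_t$
\STATE draw $\hat p^t$ from $\Prob(p\in\cdot\mid Z=z)$ at $z=\hat Z^t$
\STATE play $A_t=\min\argmax_k\hat p^t_k$
\STATE update $\theta_t$ to $\theta_{t+1}$ using $(A_t,Y_{t+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In other words, $A_t$ is drawn from $\kappa(\cdot\mid\hat Z^t)$, where $\kappa(\cdot\mid z)=\Prob(A^*\in\cdot\mid Z=z)$. We keep the \emph{learning target} of Wen et al., an action $\tA$ drawn from $\kappa(\cdot\mid Z)$ with fresh randomness. We write $\E_t=\E[\,\cdot\mid H_t]$ and
\[
q_{t,k}=\Prob(\tA=k\mid H_t),\qquad \pi_{t,k}=\Prob(A_t=k\mid H_t),\qquad \delta_t=\TV(q_t,\pi_t).
\]

As usual, the internal randomness $U$ of the agent and algorithm is independent of $(p,Z,\tA)$, and $Y_{t+1}$ has law $\mathrm{Ber}(p_{A_t})$ given $(p,Z,\tA,U,H_t)$. The likelihood of a history is then a function of $U$ times a function of $p$. Bayes' rule therefore gives two standard facts, which the original proof also uses:
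\begin{equation}
\label{eq:model}
A_t\text{ is independent of }(p,\tA)\text{ given }H_t,
\qquad\quad
\Prob(\tA\in\cdot\mid H_t,Z)=\kappa(\cdot\mid Z).
\end{equation}

\subsection{Unclipped weights are insufficient}

The usual importance weight for action $k$ is $\mathbf 1\{A_t=k\}/\pi_{t,k}$. At the index $k=\tA$, its conditional second moment is $\sum_k q_{t,k}/\pi_{t,k}$. This is at most $K$ when $\pi_t=q_t$, but a small KL-divergence does not control it. For example, take $q_t=(\eta,1-\eta)$ and $\pi_t=(\eta^2,1-\eta^2)$. As $\eta\to0$, the divergence $\KL(q_t\|\pi_t)\le\eta\log(1/\eta)$ vanishes, while the second moment exceeds $1/\eta$.

We therefore clip the weights, using the convention $0/0=0$:
\begin{equation}
\label{eq:weights}
w_{t,k}=\frac{\mathbf 1\{A_t=k\}}{\max(q_{t,k},\pi_{t,k})}.
\end{equation}
These weights belong to the analysis, and the algorithm never computes them.

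\subsection{Bounding regret by prediction error}

\begin{theorem}
\label{thm:main}
Let $\tau\ge1$ be an integer and let $\epsilon\ge0$. If $\E[\KL(\overline P_t\|\hat P_t)]\le\epsilon$ for every $t<T$, then Algorithm~\ref{alg:ats} satisfies
\[
\Regret(T)\le\sqrt{\tfrac12KT\log K}+\Big(\sqrt{\frac{2\log K}{\tau}}+\sqrt{\frac{\epsilon}{2}}\Big)T .
\]
\end{theorem}

The hypotheses are those of \citet{wen2021}. Since $4\log K\le4(K-1)\le K^2$, we have $\sqrt{2\log K/\tau}\le K/\sqrt{2\tau}$. Hence Theorem~\ref{thm:main} implies \eqref{eq:original} for all $K$, $T$, $\tau$, and $\epsilon$.

The three terms are the costs of learning $\tA$, of aiming at $\tA$ instead of $A^*$, and of predicting inaccurately. The proof also covers the variant that plays the action with the largest sample mean in $\hat Z^t$, for which Wen et al.\ conjectured a bound of this kind; see the end of Appendix~\ref{app:main}.

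\subsection{Proof sketch for Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:max} to the observed rewards with the weights \eqref{eq:weights}. Given $H_t$, the event $A_t=\tA=k$ has probability $q_{t,k}\pi_{t,k}$. The two relations
\[
\frac{q\pi}{\max(q,\pi)^2}\le1,\qquad \frac{q\pi}{\max(q,\pi)}=\min(q,\pi)
\]
show, respectively, that $\E[V_{\tA}]\le KT$ and that the regret against $\tA$ is at most $\E[M_{\tA}]+\sum_t\E[\delta_t]$. Pinsker's inequality gives $\E[\delta_t]\le\sqrt{\epsilon/2}$. Finally, $A^*$ and $\tA$ have the same expected sample mean in $Z$, so Lemma~\ref{lem:max}, applied to the columns of $Z$, bounds the gap between their true means. Appendix~\ref{app:main} carries out these three steps.

\section{Related work}
\label{sec:related}

The algorithm, the learning target, and the division of regret into three sources are due to \citet{wen2021}, who draw on \citet{lu2021}. The leading term is the bound of \citet{russo2016} for exact Thompson sampling. The closest later analyses that we know of retain the information ratio. \citet{qin2022} use the same square-root splitting to treat arbitrary algorithms in linear bandits, and \citet{cai2024} obtain the leading term for autoregressive Thompson sampling by appeal to Russo and Van Roy. A recent preprint \citep{irts2026} studies the rule that maximizes the mean of $\tau$ imagined rewards, and bounds its approximation error by $\sqrt{\log K/(2\tau)}$ using exponential moments. Our third step is the same kind of argument, and we claim no novelty for it.

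The closest precedent for our first step is \citet{zimmert2019}, who insert importance-weighted estimates into the Bayesian regret. They proceed one round at a time, through Bregman divergences and the stability of mirror descent, and assume exact probability matching. With the entropy potential, their example gives $\sqrt{2KT\log K}$. \citet{odonoghue2021} apply a maximal inequality to the posterior in each round and incur an extra factor of order $\sqrt{\log T}$. For exact Thompson sampling, other methods remove the factor $\sqrt{\log K}$ \citep{bubeck2013,lattimore2019}; we do not attempt this.

Our ingredients are classical. Lemma~\ref{lem:max} combines the usual proof of the sub-Gaussian maximal inequality \citep{boucheron2013} with the exponential supermartingale used for self-normalized processes \citep{delapena2004}. \citet{russo2020} bound expectations at a random index in terms of mutual information. Importance weighting in bandits is familiar from Exp3 \citep{auer2002}, and the practice of shrinking the weights from truncated importance sampling \citep{ionides2008} and implicit exploration \citep{neu2015}. Hoeffding's lemma is the convex dual of Pinsker's inequality, which explains why our leading constant matches the original. Our contribution is the choice \eqref{eq:weights} and the resulting reduction of the whole horizon to a single maximal inequality, which we have not seen elsewhere.

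\section{Conclusion}
\label{sec:conclusion}

The regret bound of \citet{wen2021} follows from a maximal inequality, two moment computations, and one use of Pinsker's inequality. The moment computations use nothing about how actions are generated beyond conditional independence. They therefore apply to any bandit algorithm whose action distribution stays close in total variation to the posterior of a target.

\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendices}}\end{center}

\section{Proof for Lemma~\ref{lem:max}}
\label{app:lemma}

\begin{proof}
Fix a real $\lambda$. Applying Hoeffding's lemma conditionally on $\G_{n-1},\dots,\G_0$ in turn, with $s=\lambda w_{i,k}$, gives $\E[e^{\lambda M_k-\lambda^2V_k/8}]\le1$ for each $k$. By Jensen's inequality,
\[
\lambda\E[M_B]-\frac{\lambda^2}{8}\E[V_B]
\le\log\E\big[e^{\lambda M_B-\lambda^2V_B/8}\big]
\le\log\sum_{k=1}^K\E\big[e^{\lambda M_k-\lambda^2V_k/8}\big]
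\le\log K .
\]
Since this holds for every $\lambda$, the discriminant $\E[M_B]^2-\frac12\E[V_B]\log K$ is nonpositive.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\textbf{Step 1: regret against the target.}
In Lemma~\ref{lem:max}, take $n=T$, $\G_t=\sigma(H_t,A_t)$, $X_{t+1,k}=Y_{t+1}$, $B=\tA$, and the weights \eqref{eq:weights}. The weights are bounded because there are finitely many histories.

Fix $t$ and omit it from $q$ and $\pi$. Let $\mu_k=\E_t[p_k]$ and $\nu_k=\E_t[p_k\mid\tA=k]$, with $\nu_k=0$ if $q_k=0$. By \eqref{eq:model}, $\E[Y_{t+1}\mid\G_t]=\mu_{A_t}$. Also by \eqref{eq:model}, given $H_t$ the event $A_t=\tA=k$ has probability $q_k\pi_k$, and $Y_{t+1}$ has conditional mean $\nu_k$ on this event. Since $w_{t,\tA}=0$ unless $A_t=\tA$,
\begin{align*}
\E_t\big[w_{t,\tA}^2\big]&=\sum_k\frac{q_k\pi_k}{\max(q_k,\pi_k)^2}\le K,\\
\E_t\big[w_{t,\tA}\,(Y_{t+1}-\mu_{A_t})\big]&=\sum_k\min(q_k,\pi_k)(\nu_k-\mu_k)\\
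&\ge\sum_k q_k\nu_k-\delta_t-\sum_k\pi_k\mu_k
\;=\;\E_t[p_{\tA}-p_{A_t}]-\delta_t .
\end{align*}
The last inequality uses $\min(q_k,\pi_k)=q_k-(q_k-\pi_k)^+\le\pi_k$, together with $\nu_k\le1$ and $\mu_k\ge0$. Taking expectations and summing over $t$ gives $\E[V_{\tA}]\le KT$ and, by the lemma,
\begin{equation}
\label{eq:step1}
\sum_{t=0}^{T-1}\E[p_{\tA}-p_{A_t}-\delta_t]\le\E[M_{\tA}]\le\sqrt{\tfrac12KT\log K}.
\end{equation}

\textbf{Step 2: prediction error.}
Let $S=\{k:q_{t,k}>\pi_{t,k}\}$, a set determined by $H_t$. By \eqref{eq:model} and the definition of the algorithm,
\[
\delta_t=q_t(S)-\pi_t(S)=\E_t\Big[\sum_z\big(\overline P_t(z)-\hat P_t(z)\big)\kappa(S\mid z)\Big]\le\E_t\big[\TV(\overline P_t,\hat P_t)\big],
\]
because $0\le\kappa(S\mid z)\le1$. Pinsker's and Jensen's inequalities now give
\begin{equation}
\label{eq:step2}
\E[\delta_t]\le\sqrt{\epsilon/2}.
\end{equation}

\textbf{Step 3: loss of the target.}
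In Lemma~\ref{lem:max}, now take $n=\tau$, $X_{i,k}=Z_{i,k}$, and $w_{i,k}=1/\tau$, with $\G_i$ generated by $p$ and the first $i$ rows of $Z$. Then $V_k=1/\tau$ and $M_k=\bar Z_k-p_k$, where $\bar Z_k$ is the mean of column $k$. Both $A^*$ and $\tA$ have law $\kappa(\cdot\mid Z)$ given $Z$, so $\E[\bar Z_{A^*}]=\E[\bar Z_{\tA}]$. The lemma, with $B=A^*$ and with $B=\tA$, yields
\begin{equation}
\label{eq:step3}
\E[p_{A^*}-p_{\tA}]=\E[p_{A^*}-\bar Z_{A^*}]+\E[\bar Z_{\tA}-p_{\tA}]\le2\sqrt{\frac{\log K}{2\tau}}=\sqrt{\frac{2\log K}{\tau}}.
\end{equation}
Adding \eqref{eq:step2} and \eqref{eq:step3} for each $t<T$ to \eqref{eq:step1} proves the theorem.
\end{proof}

For the sample-mean variant, let $\kappa(\cdot\mid z)$ be the point mass on the first column of $z$ with the largest mean, and define $\tA$ accordingly. Steps 1 and 2 hold for any $\kappa$. In Step 3 we now have $\bar Z_{A^*}\le\bar Z_{\tA}$, so the first equality in \eqref{eq:step3} becomes ``$\le$'' and the same bound follows.

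\end{document}
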